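\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{mega}{Mega-Theorem}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Conditions for Braess' Paradox in the
Four-Node Network with Linear Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2012, Zverovich and Avineri determined when Braess' paradox
occurs in the classical four-node network with arbitrary increasing
linear travel time functions. Their proof compares three kinds of
equilibrium before the new link is added with seven kinds
afterwards.

We give a short, self-contained proof of their Mega-Theorem and of
the four criteria that accompany it. The comparison of cases is
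replaced by two observations: a path that already carries all the
traffic cannot become slower, and a suitable weighted mean of the
times on the two old paths depends only on the total flow and the
flow on the new link. The remaining bounds are read from one system
of two linear equations. The same identities show that, in this
network, the total flows for which the paradox occurs form one
explicit open interval, possibly empty.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When every driver looks for a quickest route, traffic is usually
modelled by the equilibrium of Wardrop \cite{War}, which Beckmann,
McGuire and Winsten \cite{Bec} described as the minimum of a convex
function. Braess \cite{Bra} discovered that an extra link can make
the equilibrium slower for everyone. His example has four nodes and
five links, and it is natural to ask exactly which travel time
functions and total flows produce the effect in that network.

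Frank \cite{Fra} gave an early characterisation for linear travel
times, and Pas and Principio \cite{Pas} found the range of total
flows explicitly in a symmetrical case. Zverovich and Avineri
\cite{ZA} treated five arbitrary increasing linear functions. Their
Mega-Theorem lists four patterns of used paths that admit the
paradox, and their Theorems 1--4 give a necessary and sufficient
condition for each pattern. The proof runs through 21 pairs of
equilibria, twelve of which receive separate arguments. Later,
Zverovich \cite[Theorem 2.6]{Zve}, as quoted in \cite{Mor},
characterised by three inequalities the parameters for which the
paradox occurs for some total flow. One of them is the positivity of
the number $\B_1$ defined below.

This paper gives a simpler proof of the Mega-Theorem and Theorems
1--4 of \cite{ZA}. Eight of the twelve arguments are replaced by the
remark that a path carrying the whole flow cannot become slower. An
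averaging identity then bounds the increase in travel time by a
positive multiple of $\B_1x_3$, where $x_3$ is the flow on the new
link. This bound settles the sign conditions in all four theorems
together. What is left is a system of two linear equations, and at
no point do we have to show that a set of bounds on the total flow
is inconsistent.

The bound has predecessors. When all three paths are used it is an
equality, which appears in \cite[Lemma 2(g)]{ZA}. Steinberg and
Zangwill \cite{Ste} had earlier analysed the change in travel time
in general networks, assuming that used paths remain used. Lu and
Miller \cite[Theorem 2.14]{Lu} proved an analogous inequality for
grids with identical links by an electrical energy argument. Linear
functions of the total flow, like those in Section \ref{Int}, are
used by Verbree and Cherukuri \cite{Ver} to detect the paradox in
general networks. None of these results is assumed here. Our
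comparison of proofs refers to the arXiv version of \cite{ZA}; we
have not been able to consult the texts of \cite{Fra} and
\cite{Zve}, and we claim no priority for the consequences in Section
\ref{Int}.

Section \ref{Not} fixes the notation, and Section \ref{Eq} contains
the two lemmas on equilibria. The theorems are stated in Section
\ref{Par} and proved in Section \ref{Proof}. Section \ref{Int},
which is not needed for that proof, merges the four criteria into
one.

\section{Braess' Network Configuration and Notation}\label{Not}

The network $N^+$ of Figure 1 has the links $(a,b)$, $(b,d)$,
$(b,c)$, $(a,c)$, $(c,d)$, numbered $1,\dots,5$ in this order.
Deleting link 3 gives the network $N$. A flow $f_j$ takes time
$\al_j+\be_jf_j$ to cross link $j$, where $\al_j\ge0$ and $\be_j>0$.
A total flow $Q>0$ travels from $a$ to $d$ along the paths
\[
P_1=a-b-d,\qquad P_2=a-c-d,\qquad P_3=a-b-c-d.
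\]
This covers the generalised network of \cite{ZA}, in which links are
replaced by paths and fixed external flows are allowed: linear
functions add along a path, and a fixed external flow changes only
the constant term.

\begin{center}
\setlength{\unitlength}{1mm}
\begin{picture}(60,32)
\put(10,16){\circle*{1.6}}\put(30,26){\circle*{1.6}}
\put(30,6){\circle*{1.6}}\put(50,16){\circle*{1.6}}
\put(10,16){\vector(2,1){19}}\put(10,16){\vector(2,-1){19}}
\put(30,26){\vector(2,-1){19}}\put(30,6){\vector(2,1){19}}
\put(30,26){\vector(0,-1){19}}
\put(5,15){$a$}\put(29,28){$b$}\put(29,1.5){$c$}\put(53,15){$d$}
\put(18,23){\small 1}\put(40,23){\small 2}\put(32,15){\small 3}
\put(18,7){\small 4}\put(40,7){\small 5}
\end{picture}

{\bf Figure 1.} The network $N^+$ and the numbering of its links.
\end{center}

As in \cite{ZA}, a multiple subscript denotes a sum, so that
$\be_{135}=\be_1+\be_3+\be_5$, and
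\[
\bar\al=\al_4-\al_{13},\quad \hat\al=\al_2-\al_{35},\quad
\al=\al_{45}-\al_{12}=\bar\al-\hat\al,\quad \be=\be_{1245}.
\]
The theorems involve the Braess numbers $\B_k$ of \cite{ZA} and four
numerators, which we call $\A_k$:
\begin{align*}
\B_1&=\be_1\be_5-\be_2\be_4, &
\A_1&=\hat\al\be_{14}+\bar\al\be_{25},\\
\B_2&=\be_{135}\be-\be_{12}\be_{45}, &
\A_2&=\hat\al\be_{45}+\bar\al\be_{12},\\
\B_3&=\be_{45}^2\be_{134}-\be_4^2\be, &
\A_3&=\bar\al\be_4\be-\al\be_{134}\be_{45},\\
\B_4&=\be_{12}^2\be_{235}-\be_2^2\be, &
\A_4&=\hat\al\be_2\be+\al\be_{235}\be_{12}.
\end{align*}
With $m_1=\be_3\be_{45}+\be_5\be_{14}$ and
$m_2=\be_3\be_{12}+\be_1\be_{25}$, put
\[
\mu_1=\frac{\hat\al\be_{14}-\al\be_3}{m_1},\qquad
\mu_2=\frac{\bar\al\be_{25}+\al\be_3}{m_2},\qquad
Q_0=\max\Big\{\frac{\al}{\be_{12}};\frac{-\al}{\be_{45}}\Big\}.
\]

Reversing all links and sending the flow from $d$ to $a$ gives a
network of the same form with the same travel times, in which the
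link numbers $1\leftrightarrow5$ and $2\leftrightarrow4$ are
exchanged. This \emph{reversal} fixes $P_3,\be,\A_1,\B_1$, changes
the sign of $\al$, and interchanges
\[
P_1\leftrightarrow P_2,\quad \bar\al\leftrightarrow\hat\al,\quad
m_1\leftrightarrow m_2,\quad \mu_1\leftrightarrow\mu_2,\quad
\A_3\leftrightarrow\A_4,\quad \B_3\leftrightarrow\B_4.
\]

\section{Equilibria in $N$ and $N^+$}\label{Eq}

Let $x_i\ge0$ be the flow on $P_i$, so that $x_1+x_2+x_3=Q$, with
$x_3=0$ in $N$. Links $1,\dots,5$ carry the flows $x_1+x_3$, $x_1$,
$x_3$, $x_2$, $x_2+x_3$. Hence the times on the three paths are
\begin{equation}\label{times}
\begin{aligned}
T_1&=\al_{12}+\be_{12}x_1+\be_1x_3,\\
T_2&=\al_{45}+\be_{45}x_2+\be_5x_3,\\
T_3&=\al_{135}+\be_{135}Q-\be_{35}x_1-\be_{13}x_2.
\end{aligned}
\end{equation}
We use these formulae for every real triple $x$ with sum $Q$, even
if some of its entries are negative.

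The path $P_i$ is \emph{used} if $x_i>0$. A flow is an
\emph{equilibrium} if every used path is a quickest path of the
network. The least path time at equilibrium is written $T_{Eq}$ for
$N$ and $T^+_{Eq}$ for $N^+$. Each network has exactly one
equilibrium, by the standard argument of \cite{Bec}: the equilibrium
conditions are the optimality conditions for minimising the strictly
convex function $\sum_j(\al_jf_j+\be_jf_j^2/2)$ over the compact
convex set of flows.

Since $x_1+x_2=Q-x_3$ and
\begin{equation}\label{B1}
\B_1=\be_1\be_{45}+\be_5\be_{12}-\be_{12}\be_{45}
=\be_{14}\be_{45}-\be_4\be,
\end{equation}
the first two lines of (\ref{times}) give the averaging identity
\begin{equation}\label{mean}
\frac{\be_{45}T_1+\be_{12}T_2}{\be}=L+\frac{\B_1x_3}{\be},
\quad\text{where}\quad
L=\frac{\be_{45}\al_{12}+\be_{12}\al_{45}+\be_{12}\be_{45}Q}{\be}.
\end{equation}

The next two lemmas derive afresh the only parts of Lemmas 1 and 2
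of \cite{ZA} that are needed.

\begin{lem}\label{L1}
The equilibrium of $N$ uses both paths if and only if $Q>Q_0$, and
then $T_{Eq}=L$.
\end{lem}

\begin{proof}
The only triple with $x_3=0$ and $T_1=T_2$ is $y=(y_1,y_2,0)$, where
\[
y_1=(\be_{45}Q+\al)/\be,\qquad y_2=(\be_{12}Q-\al)/\be.
\]
Both numbers are positive exactly when $Q>Q_0$. By (\ref{mean}),
$T_1=T_2=L$ at $y$.
\end{proof}

An equilibrium of $N^+$ that uses $P_3$ is said to have \emph{type}
1, 2, 3 or 4 if its set of used paths is, respectively,
\[
\{P_1,P_2,P_3\},\qquad \{P_3\},\qquad \{P_2,P_3\},\qquad
\{P_1,P_3\}.
\]

\begin{lem}\label{L2}
The equilibrium of $N^+$ has type $k$ if and only if the condition
in row $k$ below holds, and then $T^+_{Eq}=L+\Delta_k$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
k&\text{Condition}&\Delta_k\\ \hline
1& Q>\max\{\mu_1;\mu_2\}\ \text{ and }\ \B_1Q<\A_1
 & \B_1(\A_1-\B_1Q)/(\be D)\\
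2& Q\le\min\{\hat\al/\be_{35};\bar\al/\be_{13}\}
 & (\B_2Q-\A_2)/\be\\
3& \max\{\bar\al/\be_{13};-\bar\al/\be_4\}<Q\le\mu_1
 & (\B_3Q-\A_3)/(\be\be_{134})\\
4& \max\{\hat\al/\be_{35};-\hat\al/\be_2\}<Q\le\mu_2
 & (\B_4Q-\A_4)/(\be\be_{235})
\end{array}
\]
Here $D=\be_{134}\be_{235}-\be_3^2=\be_3\be+\be_{14}\be_{25}>0$.
\end{lem}

\begin{proof}
Put $s_i=T_i-T_3$ for $i=1,2$. A flow with $x_3>0$ is an equilibrium
exactly when $s_i\ge0$ and $x_is_i=0$ for $i=1,2$. By (\ref{times}),
\begin{equation}\label{sys}
\begin{aligned}
s_1&=\hat\al-\be_{35}Q+\be_{235}x_1+\be_3x_2,\\
s_2&=\bar\al-\be_{13}Q+\be_3x_1+\be_{134}x_2.
\end{aligned}
\end{equation}
This system has determinant $D$, and its solution is
\begin{equation}\label{sol}
\begin{aligned}
Dx_1&=m_1(Q-\mu_1)+\be_{134}s_1-\be_3s_2,\\
Dx_2&=m_2(Q-\mu_2)+\be_{235}s_2-\be_3s_1,\\
Dx_3&=\A_1-\B_1Q-\be_{14}s_1-\be_{25}s_2.
\end{aligned}
\end{equation}
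The first line uses $\be_{134}\be_{35}-\be_3\be_{13}=m_1$ and
$\be_{134}\hat\al-\be_3\bar\al=m_1\mu_1$, and the second is its
reversal. The third is $DQ$ minus the other two, because
$m_1+m_2=D+\B_1$ and $m_1\mu_1+m_2\mu_2=\A_1$.

\smallskip\noindent\emph{Type 1:} $s_1=s_2=0$. By (\ref{sol}), the
condition in row 1 says that $x_1,x_2,x_3>0$. By (\ref{mean}),
$T_3-L=\B_1x_3/\be=\Delta_1$.

\smallskip\noindent\emph{Type 2:} $x_1=x_2=0$. By (\ref{sys}), the
condition in row 2 says that $s_1,s_2\ge0$. Also,
$T_3-L=\al_{135}+\be_{135}Q-L=\Delta_2$.

\smallskip\noindent\emph{Type 3:} $x_1=s_2=0$. The second line of
(\ref{sys}) and the first line of (\ref{sol}) give
\[
\be_{134}x_2=\be_{13}Q-\bar\al,\qquad
\be_{134}x_3=\be_4Q+\bar\al,\qquad
\be_{134}s_1=m_1(\mu_1-Q).
\]
So the condition in row 3 says that $x_2,x_3>0$ and $s_1\ge0$. Here
$T_3=T_2=\al_{45}+\be_{45}Q-\be_4x_3$, while $L$, the value of $T_2$
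at $y$, is $\al_{45}+\be_{45}Q-\be_{45}y_1$. Thus
$T_3-L=\be_{45}y_1-\be_4x_3=\Delta_3$.

\smallskip\noindent\emph{Type 4} is the reversal of type 3.
\end{proof}

\section{Braess' Paradox in $N$ and $N^+$}\label{Par}

For a given $Q$, \emph{Braess' paradox} is the inequality
$T^+_{Eq}>T_{Eq}$. We call it a paradox \emph{of type} $k$ if, in
addition, the equilibrium of $N^+$ has type $k$. Types 1--4
correspond to cases (a)--(d) of the Mega-Theorem of \cite{ZA}, which
is the first sentence of the following statement.

\begin{mega}
If Braess' paradox occurs, then the equilibrium of $N$ uses both
paths and the equilibrium of $N^+$ has one of the types 1--4.
Moreover, all four Braess numbers are then positive.
\end{mega}

\begin{thm}\label{T1}
A paradox of type 1 occurs if and only if $\B_1>0$ and
\[
\max\{Q_0;\mu_1;\mu_2\}<Q<\frac{\A_1}{\B_1}.
\]
\end{thm}

\begin{thm}\label{T2}
A paradox of type 2 occurs if and only if $\B_2>0$ and
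\[
\max\Big\{Q_0;\frac{\A_2}{\B_2}\Big\}<Q\le
\min\Big\{\frac{\hat\al}{\be_{35}};\frac{\bar\al}{\be_{13}}\Big\}.
\]
\end{thm}

\begin{thm}\label{T3}
A paradox of type 3 occurs if and only if $\B_3>0$ and
\[
\max\Big\{Q_0;\frac{\bar\al}{\be_{13}};\frac{-\bar\al}{\be_4};
\frac{\A_3}{\B_3}\Big\}<Q\le\mu_1.
\]
\end{thm}

\begin{thm}\label{T4}
A paradox of type 4 occurs if and only if $\B_4>0$ and
\[
\max\Big\{Q_0;\frac{\hat\al}{\be_{35}};\frac{-\hat\al}{\be_2};
\frac{\A_4}{\B_4}\Big\}<Q\le\mu_2.
\]
\end{thm}

Theorems 1--4 of \cite{ZA} have the same inequalities, but take the
sets of used paths as a hypothesis. They follow at once from the
statements above, which also assert that the inequalities force the
type.

\section{A Single Interval and Symmetrical Networks}\label{Int}

The identities of Section \ref{Eq} show that the four ranges fit
together, and they measure the time lost.

\begin{cor}\label{C1}
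Braess' paradox occurs if and only if $\B_1>0$ and
\begin{equation}\label{one}
\max\Big\{\frac{\A_2}{\B_2};\frac{\A_3}{\B_3};
\frac{\A_4}{\B_4}\Big\}<Q<\frac{\A_1}{\B_1}.
\end{equation}
When it occurs,
$T^+_{Eq}-T_{Eq}=\min\{\Delta_1;\Delta_2;\Delta_3;\Delta_4\}$.
\end{cor}

\begin{proof}
By the Mega-Theorem we may assume that $\B_1>0$. Then all $\B_k$ are
positive by (\ref{signs}) below, so (\ref{one}) says that all four
$\Delta_k$ are positive. For every triple with sum $Q$,
\begin{equation}\label{gap}
\begin{aligned}
T_3-L&=\Delta_2-\be_{35}x_1-\be_{13}x_2\\
&=\Delta_3-(m_1x_1+\be_{13}s_2)/\be_{134}\\
&=\Delta_4-(m_2x_2+\be_{35}s_1)/\be_{235}.
\end{aligned}
\end{equation}
The first line comes from (\ref{times}). For the second, eliminate
$x_2$ by the second line of (\ref{sys}); the constant term is the
value of $T_3-L$ at $x_1=s_2=0$, which was computed in Lemma
\ref{L2} without any assumption on signs. The third line follows by
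reversal.

Suppose that the paradox occurs. Then $T_{Eq}=L$, and the
equilibrium of $N^+$ has $x_3>0$, so $T^+_{Eq}=T_3$ and
$s_1,s_2\ge0$. By (\ref{gap}), $T^+_{Eq}-L\le\Delta_k$ for
$k=2,3,4$. By (\ref{mean}) and (\ref{sol}),
$T^+_{Eq}-L\le\B_1x_3/\be\le\Delta_1$. Lemma \ref{L2} gives equality
for some $k$. Hence $\min_k\Delta_k=T^+_{Eq}-T_{Eq}>0$.

Conversely, let all $\Delta_k$ be positive. At the triple $y$, both
$s_1$ and $s_2$ equal $s=L-T_3$, and (\ref{sol}) gives
$\be s=\A_1-\B_1Q>0$. The second line of (\ref{gap}) now reads
$m_1y_1=\be_{134}\Delta_3+\be_4s$, so $y_1>0$; by reversal, $y_2>0$.
Thus $y$ is the equilibrium of $N$, and $T_{Eq}=L$. An equilibrium
of $N^+$ with $x_3=0$ would be one of $N$ and so equal $y$, which is
impossible because $s>0$. Therefore Lemma \ref{L2} applies, and
$T^+_{Eq}=L+\Delta_k>T_{Eq}$ for some $k$.
\end{proof}

The next statement is Corollary 2 of \cite{ZA}. It contains the
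result of Pas and Principio \cite{Pas}, for which $\al_1=0$ and
$\be_3=\be_2$.

\begin{cor}
Let $\al_1=\al_5$, $\al_2=\al_4$, $\be_1=\be_5$ and $\be_2=\be_4$.
Then the paradox occurs exactly when $\be_1>\be_2$ and
\[
\frac{2(\al_2-\al_{13})}{3\be_1+2\be_3-\be_2}<Q<
\frac{2(\al_2-\al_{13})}{\be_1-\be_2}.
\]
\end{cor}

\begin{proof}
Here $\A_1=\A_2=2\be_{12}(\al_2-\al_{13})$ and
$\A_3=\A_4=\be_2\A_2$, while
\[
\B_1=\be_{12}(\be_1-\be_2),\quad
\B_2=\be_{12}(3\be_1+2\be_3-\be_2),\quad
\B_3=\B_4=\be_2\B_2+\be_{13}\B_1.
\]
If $\B_1>0$, the upper bound in (\ref{one}) forces $\A_2>0$, so the
maximum in (\ref{one}) is $\A_2/\B_2$.
\end{proof}

For the numerical example of \cite{ZA}, the $\al_j$ are
$2,36,6,40,2$ and the $\be_j$ are $30,32,3,8,19$. Condition
(\ref{one}) becomes
\[
\max\Big\{\frac{2740}{2954};\frac{18356}{24193};
\frac{93136}{116440}\Big\}<Q<\frac{2696}{314}.
\]
After rounding, this is the range $0.93<Q<8.59$ that was assembled
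there from three intervals.

\section{Proof of the Theorems}\label{Proof}

\begin{proof}[Proof of the Mega-Theorem]
Suppose that $T^+_{Eq}>T_{Eq}$, and let $x$ be the equilibrium of
$N^+$. If the equilibrium of $N$ used only one path $P_i$, then both
links of $P_i$ would carry $Q$ in $N$. No link carries more than $Q$
in $N^+$, so $T^+_{Eq}\le T_i(x)\le T_{Eq}$, a contradiction. Hence
both paths are used in $N$, and $T_{Eq}=L$.

The least path time $T^+_{Eq}$ is at most any weighted mean of
$T_1(x)$ and $T_2(x)$. Therefore (\ref{mean}) gives
\[
0<T^+_{Eq}-T_{Eq}\le\B_1x_3/\be.
\]
Thus $\B_1>0$ and $x_3>0$, and the latter means that $x$ has one of
the four types.

As noted in \cite{ZA}, the positivity of $\B_1$ passes to the other
Braess numbers. Indeed, comparing their definitions term by term
with the two expressions in (\ref{B1}), and using reversal for
$\B_4$, we have for all parameters
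\begin{equation}\label{signs}
\B_2\ge\B_1,\qquad \B_3\ge\be_{45}\B_1,\qquad \B_4\ge\be_{12}\B_1.
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1}--\ref{T4}]
If $Q>Q_0$ and the equilibrium of $N^+$ has type $k$, then
$T^+_{Eq}-T_{Eq}=\Delta_k$ by Lemmas \ref{L1} and \ref{L2}. By the
Mega-Theorem, the paradox requires $Q>Q_0$ and $\B_k>0$. So a
paradox of type $k$ occurs if and only if
\[
\B_k>0,\qquad Q>Q_0,\qquad \Delta_k>0
\]
and the condition in row $k$ of Lemma \ref{L2} holds. Given
$\B_k>0$, the inequality $\Delta_k>0$ means $Q<\A_1/\B_1$ for $k=1$,
and $Q>\A_k/\B_k$ for $k=2,3,4$. These are the conditions of Theorem
$k$.
\end{proof}

Zverovich and Avineri remark that some $\be_j$ may be allowed to
vanish. The proofs above remain valid for $\be_1,\be_5>0$ and
$\be_2,\be_3,\be_4\ge0$, provided that the bounds $Q>-\bar\al/\be_4$
and $Q>-\hat\al/\be_2$ are read as $\be_4Q+\bar\al>0$ and
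$\be_2Q+\hat\al>0$. All other denominators stay positive. The
function minimised in Section \ref{Eq} stays strictly convex,
because $f_1=Q-x_2$ and $f_5=Q-x_1$ determine the flow.

\section{Conclusions and Further Research}

In the four-node network with increasing linear travel times, the
conditions of Zverovich and Avineri follow from the monotonicity of
the link times, the averaging identity (\ref{mean}) and the system
(\ref{sys}). The paradox occupies at most one interval of total
flows, and on that interval the time lost is the minimum of four
linear functions of $Q$.

The argument that $N$ must use both paths needs only non-decreasing
travel times, whereas the constant weights in (\ref{mean}) depend on
linearity. It would be interesting to know for which non-linear
travel time functions the total flows that produce the paradox still
form an interval.

\end{document}
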